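# Counterexamples to the Replica MMSE and to Threshold Behaviour in Rectangular Spiked Matrix Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a rectangular rank-one spike in rotationally invariant noise drawn from a trace ensemble. Chen, Skerk, Barbier, Camilli, Ma and Zhang recently predicted the minimum mean square error (MMSE) of this model by the replica method. For standard Gaussian priors and regular noise spectra, we compute the MMSE exactly and show that their prediction holds if and only if the spike creates at most one outlier. On any compact range of positive signal-to-noise ratios (SNRs), some polynomial potential makes the predicted error at most $\varepsilon$ and the true error at least $1-\varepsilon$.

Finitely many bits of side information remove that failure, but they do not affect our second result. Every continuous function from such a range to $[0,1]$ is, within $\varepsilon$, the MMSE curve of a one-cut polynomial ensemble with a Gauss–Bernoulli prior, both chosen according to the function. The MMSE tends exactly to one wherever the function equals one. Recovery can therefore be lost and regained any finite number of times as the SNR grows. The mutual information of all these models can be made arbitrarily close to a single increasing function, which excludes any uniformly continuous I-MMSE relation.

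## I. Introduction

Spiked matrices are the standard test case for deciding when a low-dimensional signal can be extracted from high-dimensional data. In the rectangular rank-one model one observes

$$
Y=\frac{\lambda}{N}uv^\top+Z\in\mathbb R^{N\times M},\qquad \frac MN\to\alpha>1, \tag{1}
$$

where $\lambda$ is the SNR and $Z$ is the noise. For white Gaussian noise, three facts organize the theory. The limiting MMSE is $1-m_um_v$, where the overlaps solve scalar fixed point equations [5]. It is nonincreasing in $\lambda$, so recovery has a threshold. It is also a derivative of the mutual information, by the I-MMSE relation [6].

Rotationally invariant (RI) noise allows dependent entries. For symmetric matrices, a replica formula was obtained in [3], and orthogonal approximate message passing (OAMP) was analysed in [4]. Chen, Liu and Ma [2] constructed OAMP for model (1). Chen et al. [1] then derived the corresponding replica prediction. Their Result 2 again gives the MMSE as $1-m_um_v$, and they describe the phase diagram by two thresholds $\lambda_{\rm IT}$ and $\lambda_{\rm alg}$. They remark that they have no I-MMSE relation at their disposal. We show that none of the three facts extends to the whole class of models in [1].

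The closest earlier work concerns outliers. Their locations and overlaps were found in [7], and Nadakuditi [8] studied informative interior singular values and their optimal weighting. It is shown in [2] that a rectangular spike can create two outliers even when the noise spectrum is one interval. That paper also identifies the problem of their relative signs, and solves it for non-Gaussian priors.

*Contributions.* First, we determine the MMSE and the overlap law for Gaussian priors (Theorem 1). This disproves the MMSE formula of [1] on one of the noise ensembles used there. Second, we show that the error of the formula can be arbitrarily close to one (Theorem 2). Third, we approximately realize any continuous MMSE curve at an essentially fixed mutual information (Theorem 3). The main tool is a lower bound on the MMSE for Gauss–Bernoulli priors under regular polynomial ensembles. Fourth, for centered non-Gaussian priors with finite moments, we construct arbitrarily wide gaps between the MMSE and the weakly initialized state evolution of OAMP (Theorem 4).

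Three ideas are borrowed. The lower bound uses a conditional second moment, as in [10], [11]. The estimator uses the fact that a random subspace of dimension $o(N)$ contains only Gaussian-looking vectors [12]. The construction dissolves an eigenvalue in a thin continuous spectrum, as in Friedrichs' model [13].

*Status of the Results.* All statements are proved, and no replica computation is used. We do not contradict the mutual information formula of [1], nor its MMSE formula for non-Gaussian priors. We give no bound on the degrees of our potentials. The prior in Theorem 3 depends on the target curve. Theorem 4 concerns state evolution and is not a computational hardness result.

*Organization.* Sections II and III introduce the spectral quantities and the model. Section IV states the information-theoretic results. Section V gives the algorithmic consequence and a numerical example. Section VI contains the proofs, with three auxiliary arguments placed in the Appendices.

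## II. Preliminaries on Spiked Random Matrices

Random quantities converge in probability, and "whp" means with probability tending to one. We write $\|\cdot\|$ for Euclidean and operator norms, and $d_W$ for the Wasserstein-1 distance. A measure and its density share a symbol.

*Spectral Transforms.* For a compactly supported probability measure $\mu$ on $[0,\infty)$, put $\tilde\mu=\alpha^{-1}\mu+(1-\alpha^{-1})\delta_0$. Let $S(z)=\int(z-\gamma)^{-1}d\mu(\gamma)$, and define $\tilde S$ from $\tilde\mu$ in the same way. Set

$$
D=\alpha zS\tilde S=zS^2+(\alpha-1)S,\qquad \Delta=1-\lambda^2D.
$$

At real arguments we take boundary values from the upper half-plane.

*Spectral Measures of the Signal.* Let $Y=\theta_Nxy^\top+Z$, where the unit vectors $x,y$ and the scalar $\theta_N\to\theta=\sqrt\alpha\lambda$ are independent of $Z$. Suppose that $Z$ is bi-rotationally invariant, that $\|Z\|$ is bounded whp, and that the empirical spectral law of $ZZ^\top$ tends to $\mu$. For continuous $f$,

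$$
x^\top f(YY^\top)x\to\int f\,d\nu_u,\quad
y^\top f(Y^\top Y)y\to\int f\,d\nu_v,\quad
x^\top f(YY^\top)Yy\to\int f\,d\nu_c. \tag{2}
$$

The probability measures $\nu_u,\nu_v$ and the signed measure $\nu_c$ have Stieltjes transforms

$$
S/\Delta,\qquad \tilde S/\Delta,\qquad (1/\Delta-1)/\theta. \tag{3}
$$

If the spectrum of $ZZ^\top$ lies whp in every fixed neighbourhood of $\operatorname{supp}\mu$, then also

$$
\det(z-YY^\top)/\det(z-ZZ^\top)\to\Delta(z) \tag{4}
$$

locally uniformly off that support. These facts come from the Woodbury identity for the symmetrization of $Y$; see [7] and [2, Lemma 2]. For (2), it suffices to apply that identity at large $|z|$, so $\mu$ needs no regularity. By (3), $\nu_u$ and $\nu_v$ are weakly continuous in $(\mu,\lambda)$ when the supports stay bounded.

*Outliers.* An *outlier* is a zero $\gamma_k$ of $\Delta$ off $\operatorname{supp}\mu$. It is a pole of the Stieltjes transform $S/\Delta$, hence simple and nonnegative. It is positive, because $\Delta(0)>1$ when $0\notin\operatorname{supp}\mu$. Let $a_k,b_k,c_k$ be its masses under $\nu_u,\nu_v,\nu_c$. Taking residues in (3) gives

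$$
a_k,b_k>0,\qquad c_k^2=\gamma_ka_kb_k. \tag{5}
$$

We write $m_u^\circ=\sum_ka_k$ and $m_v^\circ=\sum_kb_k$.

*Admissible Densities.* Let $\Sigma=\bigcup_{i=1}^n[l_i,r_i]\subset(0,\infty)$ be a union of disjoint intervals, listed from left to right. Let $w(z)=\prod_i\sqrt{(z-l_i)(z-r_i)}$ be analytic off $\Sigma$, with $w(z)\sim z^n$ at infinity. A probability density is *admissible* if

$$
\mu(\gamma)=\frac{H(\gamma)|w(\gamma)|}{2\pi\gamma}\mathbf 1_\Sigma(\gamma),\qquad H\in C^1(\Sigma),\quad H>0. \tag{6}
$$

For $\gamma>0$, define

$$
\mathcal J_{uu}=\lambda^2\alpha^2\gamma|\tilde S|^2,\quad
\mathcal J_{vv}=\lambda^2\gamma|S|^2,\quad
\mathcal J_{uv}=\lambda^2\gamma\big(\operatorname{Re}(S+\alpha\tilde S)\big)^2. \tag{7}
$$

**Lemma 1.** *Let $\mu$ be a Hölder continuous density with compact support in $(0,\infty)$.*

1. *For $\gamma>0$, we have $|\Delta|\ge\pi^2\lambda^2\gamma\mu(\gamma)^2$ and $|\Delta|^2=(1+\mathcal J_{uu})(1+\mathcal J_{vv})-\mathcal J_{uv}$.*
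2. *On $\{\gamma\ge0:\Delta(\gamma)\ne0\}$, we have $\nu_u=\varphi_u\mu$ and $\nu_v=\varphi_v\tilde\mu$. Here $\varphi_v(0)=1/\Delta(0)$ and, for $\gamma>0$,*
$$
\varphi_u=(1+\mathcal J_{vv})/|\Delta|^2,\qquad \varphi_v=(1+\mathcal J_{uu})/|\Delta|^2.
$$
3. *If $\mu$ is admissible, then $\Delta$ has finitely many zeros on $[0,\infty)$, and $\int\varphi_u\,d\mu=1-m_u^\circ$, $\int\varphi_v\,d\tilde\mu=1-m_v^\circ$.*

The proof is in Appendix A.

## III. The Model and the Replica Prediction

The vectors $u,v$ in (1) are independent, with i.i.d. entries of laws $P_u,P_v$ having unit second moment. We will use the Gauss–Bernoulli prior

$$
\mathrm{GB}(\rho)=\rho\,\mathcal N(0,1/\rho)+(1-\rho)\delta_0.
$$

The noise is independent of the signal and has density $p_Z\propto\exp(-\frac N2\operatorname{Tr}V(ZZ^\top))$.

We call the ensemble *regular* if the empirical spectral law of $ZZ^\top$ tends to an admissible $\mu$ and the spectrum lies whp in every fixed neighbourhood of $\Sigma$. It is *one-cut* if $\Sigma$ is an interval, and *polynomial* if $V$ is a polynomial.

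We use the following standard facts about log-gases; see [14, Section 2.6] and [15]. Let $V$ be a nonconstant polynomial with positive leading coefficient. Then every moment of $\|Z\|$ is bounded in $N$. If $\mu$ is admissible and

$$
\Phi(\gamma)=V(\gamma)-(\alpha-1)\log\gamma-2\int\log|\gamma-t|\,d\mu(t) \tag{8}
$$

is constant on $\Sigma$ and strictly larger on $(0,\infty)\setminus\Sigma$, then the ensemble is regular with limit $\mu$.

The quantities of interest are

$$
\mathrm{mmse}_N=\frac1{NM}\mathbb E\big\|uv^\top-\mathbb E[uv^\top|Y]\big\|_F^2,\qquad I_N=\frac1NI(u,v;Y).
$$

Put $x=u/\|u\|$, $y=v/\|v\|$ and $X=(x,y)$, choosing an arbitrary direction for a zero vector. Let $X'=(x',y')$ be a posterior sample, and set $R_u=\langle x,x'\rangle$, $R_v=\langle y,y'\rangle$. Since $\|u\|\|v\|/\sqrt{NM}\to1$ in $L^2$,

$$
\mathrm{mmse}_N=1-\mathbb E[R_uR_v]+o(1). \tag{9}
$$

Side information $W$ is *negligible* if $I(u,v;W|Y)=o(N)$.

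The saddle point equations of [1] involve $m_u,m_v,\hat m_u,\hat m_v$. Two of them say that $1-m_\bullet$ is the MMSE of $P_\bullet$ in a scalar Gaussian channel of SNR $\hat m_\bullet$. Put $\tau_\bullet=(1-m_\bullet)^{-1}-\hat m_\bullet-1$ and

$$
\mathcal D=(\tau_u+1+\mathcal J_{uu})(\tau_v+1+\mathcal J_{vv})-\mathcal J_{uv}.
$$

In the spectral form of [1, Section V-B], the other two equations are

$$
1-m_u=\int\frac{\tau_v+1+\mathcal J_{vv}}{\mathcal D}\,d\mu,\qquad
1-m_v=\frac1\alpha\int\frac{\tau_u+1+\mathcal J_{uu}}{\mathcal D}\,d\mu+\frac{1-\alpha^{-1}}{\tau_v+\Delta(0)}. \tag{10}
$$

This form is derived there for one cut. Appendix A verifies it for regular polynomial ensembles with several cuts. The prediction is that $\mathrm{mmse}_N\to1-m_um_v$ and $\mathbb E|R_\bullet|\to m_\bullet$, at the solution of largest free entropy.

## IV. Information-Theoretic Results: Counterexamples and Error Curves

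### A. Gaussian Priors

**Theorem 1 (Exact MMSE).** *Let the ensemble be regular and $P_u=P_v=\mathcal N(0,1)$. The saddle point equations have a unique solution, with $(m_u,m_v)=(m_u^\circ,m_v^\circ)$. For independent uniform signs $\epsilon_k$,*

$$
(R_u,R_v)\xrightarrow{d}\Big(\sum_k\epsilon_ka_k,\ \sum_k\epsilon_kb_k\Big),\qquad
\mathrm{mmse}_N\to1-\sum_ka_kb_k.
$$

*The predicted MMSE is thus too small by $\sum_{j\ne k}a_jb_k$. It is correct if and only if there is at most one outlier.*

**Theorem 2 (Maximal Failure).** *Fix $\alpha>1$, a compact interval $\Lambda\subset(0,\infty)$ and $\varepsilon>0$. There is a regular polynomial ensemble such that, for standard Gaussian priors and every $\lambda\in\Lambda$,*

$$
1-m_um_v\le\varepsilon,\qquad \lim_N\mathrm{mmse}_N\ge1-\varepsilon.
$$

The ensemble in Theorem 2 has many cuts. The next statement identifies what the prediction computes for Gaussian priors.

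**Corollary 1.** *Fix a regular polynomial ensemble and $\lambda>0$. For standard Gaussian priors, $1-m_u^\circ m_v^\circ$ is the least limiting error attainable with negligible side information. Without side information, and with both priors $\mathrm{GB}(\rho)$, both $\liminf_N\mathrm{mmse}_N$ and $\limsup_N\mathrm{mmse}_N$ tend to this value as $\rho\uparrow1$.*

With two outliers, the asymptotic MMSE therefore jumps at $\rho=1$. Theorem 1 is consistent with the replica symmetry theorem of [9], which concerns a posterior perturbed by side information. Here such a perturbation changes even the sign-invariant error on $uv^\top$.

*Consistency Check for White Noise.* For $V(\gamma)=\gamma$ we have $D=zS-1$. This is negative below the bulk and decreasing above it. There is at most one outlier, and Theorem 1 agrees with [5].

### B. Prescribed Error Curves

**Theorem 3.** *Fix $\alpha>1$, a compact interval $\Lambda\subset(0,\infty)$ and $\varepsilon>0$. There is a continuous, strictly increasing function $I_0$ on $\Lambda$ with the following property. For every continuous $e:\Lambda\to[0,1]$ and every $\varepsilon'>0$, there are $\rho\in(0,1)$ and a regular one-cut polynomial ensemble such that, for $P_u=P_v=\mathrm{GB}(\rho)$ and every $\lambda\in\Lambda$:*

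1. *every limit point of $\mathrm{mmse}_N$ is within $\varepsilon$ of $e(\lambda)$;*
2. *$\mathrm{mmse}_N\to1$ if $e(\lambda)=1$;*
3. *every limit point of $I_N$ is within $\varepsilon'$ of $I_0(\lambda)$;*
4. *there is no outlier.*

*The first two statements remain true with any negligible side information.*

Given two disjoint compact subsets of $\Lambda$, take $e=0$ on one and $e=1$ on the other. A single model then allows almost perfect recovery on the first set and no recovery on the second. In particular, recovery can be impossible at SNRs far above the first one at which it is possible.

Taking $e\equiv0$ and $e\equiv1$ gives two models with arbitrarily close information curves and nearly opposite MMSE curves. Hence no rule common to all these models recovers the MMSE from the mutual information in a uniformly continuous way, from the uniform norm to $L^1(\Lambda)$. For white noise the I-MMSE relation is such a rule, by concavity in $\lambda^2$.

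## V. Algorithmic Consequence and a Numerical Example

### A. Arbitrarily Wide Gaps

The state evolution of OAMP alternates the two pairs of saddle point equations [1], [2]. It computes $\tau$ from $\hat m$ through the scalar channels. It then updates $\hat m_\bullet=(1-m_\bullet)^{-1}-1-\tau_\bullet$, with $m_\bullet$ given by (10).

The gap found numerically in [1] occupies a narrow SNR window and uses a very sparse prior. The next result covers, for example, Rademacher priors.

**Theorem 4.** *Fix $\alpha,\Lambda,\varepsilon$ as above, and priors that are not both $\mathcal N(0,1)$. There is a regular one-cut polynomial ensemble such that, for every $\lambda\in\Lambda$, there is no outlier and $\limsup_N\mathrm{mmse}_N\le\varepsilon$. If the priors are centered and have all moments finite, the state evolution started at sufficiently small $\hat m$ converges to zero overlap.*

### B. A Numerical Example

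Consider the noise used in Fig. 1 of [1]. Here $M=2N$ and $\mu(\gamma)=\frac2\pi\sqrt{(\gamma-1)(3-\gamma)}$, and the ensemble is regular and one-cut. We have

$$
z=2+S/4+1/S,\qquad D=S(S^2+8S+8)/4.
$$

Thus $D(1)=2$ and $D(3)=14$. For every $\lambda^2>1/2$, there is an outlier on each side of the bulk, and the prediction fails for Gaussian priors.

At $\lambda=1$, the outliers correspond to the two roots of $S^3+8S^2+8S=4$ in $(-2,2)$:

| $S$ | $\gamma_k$ | $a_k$ | $b_k$ |
|---|---|---|---|
| $0.3626$ | $4.849$ | $0.7516$ | $0.5896$ |
| $-1.6414$ | $0.980$ | $0.0782$ | $0.0148$ |

The predicted MMSE is about $0.499$, and the true limit is about $0.556$. The experiments in [1] use non-Gaussian priors and are not affected.

## VI. Proofs of the Results

### A. Proof of Theorem 1

For a standard Gaussian prior, $m=\hat m/(1+\hat m)$, which says exactly that $\tau=0$. By Lemma 1, equations (10) then read $m_\bullet=m_\bullet^\circ$. This proves existence and uniqueness.

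The posterior is invariant under $(u,v)\mapsto(O_1u,O_2v)$ whenever $O_1,O_2$ are orthogonal and $O_1^\top YO_2=Y$. We may therefore flip any left and right singular pair of $Y$ together, or rotate $\ker Y$. We apply these operations to $X'$ alone, which is legitimate because $X,X'$ are i.i.d. given $Y$.

Rotating the kernel shows that its contribution to $R_v$ vanishes. By Lemma 1, we can cover $\Sigma$ by finitely many disjoint intervals that avoid zero and the outliers, each of $\nu_u$- and $\nu_v$-mass at most $\delta$. The flips make their contributions to $R_u$ uncorrelated. By (2), their sum has second moment at most $\sum_I\nu_u(I)^2+o(1)\le\delta+o(1)$. The same holds for $R_v$, and $\delta$ is arbitrary.

By (4), the remaining spectrum consists whp of one singular pair $(p_k,q_k)$ for each outlier. By (2) and (5),

$$
\langle x,p_k\rangle^2\to a_k,\quad \langle y,q_k\rangle^2\to b_k,\quad
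\langle x,p_k\rangle\langle y,q_k\rangle\to c_k/\sqrt{\gamma_k}\ne0,
$$

and likewise for $X'$. This pair therefore contributes $\epsilon_k(a_k,b_k)+o(1)$ to $(R_u,R_v)$, with a common sign $\epsilon_k$. The flips make these signs independent and uniform. Equation (9) completes the proof. ∎

### B. A Lower Bound on the MMSE

Define

$$
\mathcal I(\mu,\lambda)=\int\log|\Delta|\,d\mu+\frac{\alpha-1}2\log\Delta(0).
$$

**Proposition 1.** *Consider a regular polynomial ensemble with both priors $\mathrm{GB}(\rho)$, $0<\rho\le1$. Let $B$ be a finite, possibly empty, union of open intervals with compact closure in $(0,\infty)$. Suppose that*

$$
\nu_u\le K\mu\ \text{ and }\ \nu_v\le K\tilde\mu\ \text{ off }B,\qquad
\nu_u(B),\nu_v(B)\le\beta,\qquad 16K(1-\rho)<1-\beta.
$$

*Put $\kappa=\frac12(1+\alpha)(1-\rho)\log\frac1{1-\beta}$ and $\xi=\sqrt{32K\kappa}$. Even with negligible side information,*

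$$
\liminf_N\mathrm{mmse}_N\ge1-(\nu_u(B)+\xi)(\nu_v(B)+\xi). \tag{11}
$$

*If the ensemble is one-cut and $\Delta$ has no zero on $[0,\infty)$, then every limit point of $I_N$ lies in $[\mathcal I-\kappa,\mathcal I]$.*

For $B=\emptyset$ we may take $\beta=0$, and (11) gives $\mathrm{mmse}_N\to1$. We prove (11) here and the last assertion in Appendix C.

*1) Comparison with the spherical prior.* Reveal the supports and norms of $u,v$. This cannot increase the MMSE, and side information remains negligible by the chain rule. It suffices to treat deterministic support sizes $n,m$ with $n/N,m/M\to\rho$, and deterministic $\theta_N\to\theta$. The prior $\pi$ of $X$ is then uniform on the product of the unit spheres of two coordinate subspaces.

Let $\sigma$ be uniform on the product of the full spheres. Write $\mathbb P$ and $\mathbb Q$ for the laws of $(X,X',Y)$ under the priors $\pi$ and $\sigma$. Let $q(X|Y)$ be the posterior density under $\mathbb Q$ with respect to $\sigma$. The likelihood ratio of the two laws of $Y$ is $L=\int q\,d\pi$. For an event $F$, put

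$$
\mathcal A(F)=\mathbb E_{\mathbb Q}\iint\mathbf 1_F\,q(X|Y)q(X'|Y)\,d\pi(X)d\pi(X').
$$

Splitting according to whether $L<e^{-\delta N}$ gives

$$
\mathbb P(F)\le e^{-\delta N}+e^{\delta N}\mathcal A(F). \tag{12}
$$

The overlap of two independent uniform unit vectors in $\mathbb R^d$ has density $C_d(1-r^2)^{(d-3)/2}$, where $C_d$ is increasing and of order $\sqrt d$. Let $J(r)=-\frac12\log(1-r^2)$. If $F$ is invariant under the simultaneous action of $O(N)\times O(M)$, its integrand averaged over $Y$ depends only on $(R_u,R_v)$. Comparing the overlap densities yields

$$
\mathcal A(F)\le\mathbb E_{\mathbb Q}\big[\mathbf 1_F\,e^{(N-n)J(R_u)+(M-m)J(R_v)}\big]. \tag{13}
$$

*2) Approximate symmetries.* We have $q\propto e^{-N\ell/2}$, where

$$
\ell(X,Y)=\operatorname{Tr}V\big((Y-\theta_Nxy^\top)(Y-\theta_Nxy^\top)^\top\big)-\operatorname{Tr}V(YY^\top).
$$

After expansion, $\ell$ is a fixed polynomial in $\theta_N$ and the forms $x^\top(YY^\top)^jx$, $y^\top(Y^\top Y)^jy$ and $x^\top(YY^\top)^jYy$. It is therefore Lipschitz in $Y$ for the operator norm on bounded sets, uniformly in $X$ and $N$.

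Fix a large $C$ such that $\|Y\|\le C$ whp. Partition $[0,C^2]\setminus B$ into finitely many intervals $I_k$, whose images under the square root have length at most $\delta'$. Take $I_0=[0,t_0]$ with $0<t_0<l_1$. Call $k$ *active* for $u$ if $\mu(I_k)>0$, and for $v$ if $\tilde\mu(I_k)>0$. The two lists differ only by $k=0$. Let $\Pi_k,\Pi'_k$ be the spectral projections of $YY^\top,Y^\top Y$, and let $n_k=\operatorname{rank}\Pi'_k$.

Define a group $G_Y$ as follows. For each active $k\ge1$, a factor $O(n_k)$ acts identically on the left and right singular coordinates in $I_k$. A factor $O(n_0)$ acts on the range of $\Pi'_0$ alone. Every $g=(O_1,O_2)\in G_Y$ satisfies $\|O_1^\top YO_2-Y\|\le2\delta'$, and $\ell(gX,Y)=\ell(X,O_1^\top YO_2)$. For small enough $\delta'$,

$$
q(gX|Y)\le e^{\delta N}q(X|Y)\qquad\text{when }\|Y\|\le C. \tag{14}
$$

Call $(X,Y)$ *typical* if:

- $\|Y\|\le C$;
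- $\|\Pi_kx\|^2\le2Kn_k/N$ and $\|\Pi'_ky\|^2\le2Kn_k/M$ on the respective active lists;
- the remaining squared norms of $x$ and $y$ are at most $\nu_u(B)+\delta$ and $\nu_v(B)+\delta$.

This holds whp by (2), since no positive endpoint of an $I_k$ is an atom of $\nu_u$ or $\nu_v$. Typicality is preserved by $G_Y$.

*3) The overlap in the active intervals.* Let $r_u,r_v$ be the contributions of the active intervals to $R_u,R_v$. Let $F_t$ be the event that both samples are typical and $\max(|r_u|,|r_v|)\ge t$. By (14), we may replace $X'$ by $gX'$ in (13), with $g$ Haar distributed on $G_Y$, at the cost of a factor $e^{\delta N}$.

After this replacement,

$$
r_u=\sum_ks_kT_k,\qquad s_k=\|\Pi_kx\|\,\|\Pi_kx'\|\le2Kn_k/N,
$$

where the $T_k$ are independent spherical overlaps in dimensions $n_k$. Put $\Xi_u=\sum_kn_kJ(T_k)$, define $\Xi_v$ likewise, and let $\Xi=\Xi_u+\Xi_v$. Since $\mathbb Ee^{n_kJ(T_k)/2}=C_{n_k}/C_{n_k/2}=O(1)$, the Cauchy–Schwarz inequality gives $\mathbb E_ge^{\Xi/4}=O(1)$.

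The function $J$ is convex, $J(0)=0$ and $\sum_ks_k\le1$. Hence $r_u^2/2\le J(r_u)\le2K\Xi_u/N$. The same holds for $v$, with $M$ in place of $N$. Thus

$$
\Xi\ge Nt^2/(4K)\qquad\text{on }F_t. \tag{15}
$$

Let $s\le\beta+\delta$ be the product of the norms of the inactive parts of $x$ and $x'$. Then $\sum_ks_k\le1-s$. With $\bar r=|r_u|/(1-s)$, we have $|R_u|\le s+(1-s)\bar r$, so $1-R_u^2\ge(1-s)(1-\bar r^2)$. Convexity applied to $\bar r$ gives

$$
J(R_u)\le\frac12\log\frac1{1-s}+\frac{2K\Xi_u}{N(1-s)}.
$$

The same argument applies to $v$. Because $16K(1-\rho)<1-\beta$, the exponent in (13) is at most $\Xi/8+N(\kappa+O(\delta))$ for small $\delta$ and large $N$. Combining this with (15) and the exponential moment of $\Xi$, we obtain

$$
\mathcal A(F_t)\le\exp\Big(N\Big[\kappa-\frac{t^2}{32K}+O(\delta)\Big]\Big),\qquad t\ge0. \tag{16}
$$

*4) Final steps.* Fix $t>\xi$ and take $\delta$ small. By (12) and (16), $\mathbb P(F_t)\le e^{-cN}$ for some $c>0$. Thus $|R_\bullet|\le\nu_\bullet(B)+\delta+t$ whp, and (9) gives (11).

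With side information, draw $X'$ from the posterior given $(Y,W)$. Each sample is still typical whp. The new law of $(X,X',Y)$ has relative entropy $I(X;X'|Y)\le I(X;W|Y)=o(N)$ with respect to $\mathbb P$. By data processing, it gives $F_t$ probability at most $(o(N)+\log2)/(cN)$. The same conclusion follows. ∎

### C. An Upper Bound for Non-Gaussian Priors

The next result allows $o(N)$ noise singular values at the positions of the outliers.

**Proposition 2.** *Suppose the priors are not both $\mathcal N(0,1)$. Along any sequence of dimensions, let $\lambda_N\to\lambda>0$, and let $Z$ be bi-rotationally invariant, with norm bounded whp and limiting spectral law $\mu$. Then $\limsup\mathrm{mmse}_N\le1-m_u^\circ m_v^\circ$.*

*Proof.* Assume $P_u\ne\mathcal N(0,1)$. In the other case, exchange the roles of the two sides. Select finitely many outliers, with total weights $a,b>0$. It suffices to attain error $1-ab$.

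Surround these outliers by small disjoint intervals that avoid zero, $\operatorname{supp}\mu$ and the other outliers. Let $\Pi$ be the corresponding spectral projection of $YY^\top$. Then $\operatorname{rank}\Pi=o(N)$ and $\|\Pi x\|^2\to a$.

For a unit vector $z$, let $\mathrm{emp}(z)$ be the empirical law of the entries of $\sqrt Nz$. Let $P_s$ be the law of $sU+\sqrt{1-s^2}\,G$, where $U\sim P_u$ and $G\sim\mathcal N(0,1)$ are independent. We claim that

$$
\sup_{z\in\operatorname{ran}\Pi,\ \|z\|=1}d_W\big(\mathrm{emp}(z),P_{\langle z,x\rangle}\big)\to0. \tag{17}
$$

Given the signal, the law of $Y$ is unchanged by left multiplication with an independent Haar matrix $O$ fixing $x$. For fixed $z$, we have $Oz=sx+\sqrt{1-s^2}\,\omega$, where $s=\langle z,x\rangle$ and $\omega$ is uniform on the unit sphere of $x^\perp$. The distance $d_W(\mathrm{emp}(Oz),P_s)$ is 1-Lipschitz in $\omega$. Its mean tends to zero uniformly in $s$, by the law of large numbers. By concentration on the sphere, it exceeds its mean by $\eta$ with probability at most $2e^{-cN\eta^2}$. The unit sphere of $\operatorname{ran}\Pi$ has an $\eta$-net of size $e^{o(N)}$. A union bound and the uniform continuity of $s\mapsto P_s$ prove (17).

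Let $\hat z$ minimize $d_W(\mathrm{emp}(z),P_{\sqrt a})$ over that sphere. Comparing with $\Pi x/\|\Pi x\|$ and using (17), we get $d_W(P_{\langle\hat z,x\rangle},P_{\sqrt a})\to0$.

Suppose that $P_s=P_{\sqrt a}$ with $|s|<\sqrt a$. Then $\chi(t)=e^{t^2/2}\mathbb Ee^{\mathrm itU}$ satisfies $\chi(t)=\chi(st/\sqrt a)$. Iteration gives $\chi\equiv1$, contrary to $P_u\ne\mathcal N(0,1)$. Since $|\langle\hat z,x\rangle|\le\|\Pi x\|$, compactness gives $|\langle\hat z,x\rangle|\to\sqrt a$. Thus $\sqrt a\,\hat z=\pm\Pi x+o(1)$.

Let $g=c_k/(\gamma_ka_k)$ on the interval around $\gamma_k$, and $g=0$ elsewhere. By (2) and (5), the vector $\hat y=Y^\top g(YY^\top)x$ satisfies $\|\hat y\|^2\to b$ and $\langle\hat y,y\rangle\to b$. The bounded estimator

$$
a\,\hat z\hat z^\top g(YY^\top)Y=(\Pi x)\hat y^\top+o(1)
$$

therefore estimates $xy^\top$ with squared error tending to $1-ab$. ∎

*Proof of Corollary 1.* Let $B$ be a small neighbourhood of the zeros of $\Delta$ on $[0,\infty)$. Lemma 1 gives a finite $K$, and $\nu_\bullet(B)\to m_\bullet^\circ<1$ as $B$ shrinks. For fixed $B$, we have $\xi\to0$ as $\rho\uparrow1$, and $\xi=0$ at $\rho=1$. Proposition 1 gives both lower bounds.

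For $\rho<1$, Proposition 2 gives the upper bound. For $\rho=1$, reveal the signs of the $\langle x,p_k\rangle$. They determine $\Pi x$ up to $o(1)$, and the last step of the preceding proof applies. ∎

### D. Construction of the Noise

We first split the spike into many outliers of small weight. We then hide some of them under a continuous spectrum, in a pattern that depends on the SNR. The following lemma, proved in Appendix B, supplies the potentials.

**Lemma 2.** *For every admissible density (6), there are regular polynomial ensembles with the same support $\Sigma$ whose factors $H_j$ converge to $H$ in $C^1(\Sigma)$.*

**Lemma 3.** *Fix $\Lambda$ and $\varepsilon\in(0,1)$. There are a finitely supported probability measure $\mu_{\rm at}$ on $(0,\infty)$, an open set $\Omega$ with compact closure in $(0,\infty)$, and $\delta>0$ with the following property. Suppose that $\mu$ is supported within $\delta$ of $\operatorname{supp}\mu_{\rm at}$ and that $d_W(\mu,\mu_{\rm at})<\delta$. Then $\overline\Omega$ avoids $\operatorname{supp}\mu$. For $\lambda\in\Lambda$, the outliers in $\Omega$ form continuous branches $\gamma_1(\lambda)<\dots<\gamma_d(\lambda)$, whose weights are continuous and satisfy*

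$$
a_k,b_k\le\varepsilon,\qquad \sum_{k\le d}a_k\ge1-\varepsilon,\qquad \sum_{k\le d}b_k\ge1-\varepsilon.
$$

*Proof.* Start from the density $2(\Gamma-\gamma)/\Gamma^2$ on $[0,\Gamma]$, with $\Gamma>2(1+\alpha)\max_\Lambda\lambda^2$. On $(0,\Gamma)$, the pointwise inequality in Lemma 1 gives $\Delta\ne0$. On $[\Gamma,\infty)$ we have $D\le D(\Gamma)=2(1+\alpha)/\Gamma$, so again $\Delta\ne0$. As $t\downarrow0$, $S(-t)$ tends to $-\infty$ logarithmically. Hence $\Delta(-t)\to\infty$, while $tS(-t)$ and $t\tilde S(-t)$ stay bounded. By (3), $\nu_u$ and $\nu_v$ have no atoms, even at zero.

Choose a finitely supported $\mu_{\rm at}$ on $(0,\Gamma)$ weakly close to this density. By weak continuity and compactness of $\Lambda$, we can ensure that all atoms of its $\nu_u,\nu_v$ have mass at most $\varepsilon/2$, for all $\lambda\in\Lambda$.

If $\mu_{\rm at}$ has $n$ atoms, then $\Delta$ is rational with $n$ double poles and $\Delta(\infty)=1$. It therefore has $d=2n$ zeros, all of which are outliers. They are the only poles of $S/\Delta$, and $\tilde S/\Delta$ has just one further pole, at zero. Thus $\sum a_k=1$ and $\sum b_k\ge1-\varepsilon/2$.

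The zeros are simple, so they move continuously with $\lambda$. The compact intervals $\gamma_k(\Lambda)$ are disjoint, because $D(\gamma_k(\lambda))=\lambda^{-2}$ determines $\lambda$. Let $\Omega$ consist of slightly larger disjoint open intervals, on whose closures $D$ is analytic and $D'\ne0$. As $\delta\to0$, the transform of $\mu$ converges to that of $\mu_{\rm at}$ in $C^1(\overline\Omega)$. The branches persist, and their weights converge uniformly. ∎

*Proof of Theorem 2.* Replace each atom of $\mu_{\rm at}$ by a narrow semicircle of the same mass. The resulting density is admissible. Lemma 2 gives a regular polynomial ensemble to which Lemma 3 applies. Then $m_u^\circ m_v^\circ\ge(1-\varepsilon)^2$.

Every $a_k$ is at most $\varepsilon$, since the outliers outside $\Omega$ have total weight at most $\varepsilon$. Hence $\sum_ka_kb_k\le\varepsilon$. Apply Theorem 1 and rescale $\varepsilon$. ∎

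### E. Proofs of Theorems 3 and 4

We prove Theorem 3 with tolerance $5\varepsilon$, where $\varepsilon<1$.

*1) The reference spectrum.* Smooth $\mu_{\rm at}$ to a $C^\infty$ density $\mu_0$, compactly supported in $(0,\infty)$, to which Lemma 3 applies. Choose $[l,r]\subset(0,\infty)$ containing $\operatorname{supp}\mu_0\cup\overline\Omega$ in its interior. Since $\Delta_0(0)>1$ and $\Delta_0(\infty)=1$, we may assume that $\Delta_0\ge1/2$ on $[0,l]\cup[r,\infty)$ for all $\lambda\in\Lambda$. Put $I_0=\mathcal I(\mu_0,\cdot)$. None of these choices depends on $e$ or $\varepsilon'$.

*2) Exposed and hidden outliers.* Let $f=1-e$ and

$$
F_k(\lambda)=\Big(\sum_{i\le k}a_i\Big)\Big(\sum_{i\le k}b_i\Big).
$$

Then $F_0=0$, $0<F_k-F_{k-1}\le2\varepsilon$ and $F_d\ge1-2\varepsilon$. Define

$$
\mathcal E=\{\gamma_k(\lambda):F_k(\lambda)\le f(\lambda)\},\qquad
\mathcal H=\{\gamma_k(\lambda):F_k(\lambda)\ge f(\lambda)+\varepsilon\ \text{ or }\ f(\lambda)=0\}.
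$$

The map $(k,\lambda)\mapsto\gamma_k(\lambda)$ is continuous and injective. So $\mathcal E$ and $\mathcal H$ are disjoint compact subsets of $\Omega$, and for $\mu_0$,

$$
\nu_u(\mathcal E)\nu_v(\mathcal E)\ge f-2\varepsilon,\qquad
\nu_u(\Omega\setminus\mathcal H)\nu_v(\Omega\setminus\mathcal H)\le f+\varepsilon.
$$

Choose finite unions of open intervals $U,B$ with $\mathcal E\subset U$, $\overline U\subset B$ and $\overline B\subset\Omega\setminus\mathcal H$. Insert continuous functions between $\mathbf 1_{\mathcal E}$ and $\mathbf 1_U$, and between $\mathbf 1_{\overline B}$ and $\mathbf 1_{\Omega\setminus\mathcal H}$. By weak continuity, every measure on $[l,r]$ in some weak neighbourhood of $\mu_0$ satisfies

$$
\nu_u(U)\nu_v(U)\ge f-3\varepsilon,\qquad \nu_u(B)\nu_v(B)\le f+2\varepsilon\qquad\text{on }\Lambda. \tag{18}
$$

Let $\psi$ be a $C^\infty$ probability density on $\mathbb R$ that is positive exactly on $(l,r)\setminus\overline U$. Put $\mu_\eta=(1-\eta)\mu_0+\eta\psi$. As $\eta\to0$, $\Delta_\eta\to\Delta_0$ uniformly on $[0,\infty)\times\Lambda$. For small $\eta>0$, (18) holds, together with the following two properties.

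- For every $\lambda\in\Lambda$, $\Delta_\eta$ has no zero on $[0,\infty)\setminus\overline U$. Inside $(l,r)$ this follows from Lemma 1, and outside it follows from uniform convergence.
- If $e(\lambda)=1$, then $\Delta_\eta$ has no zero on $[0,\infty)$. Indeed, $\Delta_0$ does not vanish on the compact set $\overline U\times\{e=1\}$.

The expression $\mu\log|\Delta|$, set to zero at $\mu=0$, is continuous on the compact set $\{\mu\ge0,\ c\mu^2\le|\Delta|\le C\}$. By Lemma 1, uniform convergence of $\mu$ and $\Delta$ therefore implies uniform convergence of $\mathcal I$. Fix $\eta$ so small that also $|\mathcal I(\mu_\eta,\cdot)-I_0|\le\varepsilon'/3$.

*3) Passing to one cut.* For $\Sigma=[l,r]$, the function $H=2\pi\gamma\mu_\eta/|w|$ is smooth and nonnegative. Add $1/j$ to it, normalize, and apply Lemma 2. This gives regular one-cut polynomial ensembles whose densities $\mu_j$ tend to $\mu_\eta$ in $C^{1/2}(\mathbb R)$. Their Hilbert transforms converge uniformly, so $\Delta_j\to\Delta_\eta$ uniformly on $[0,\infty)\times\Lambda$.

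For large $j$, (18) holds and $|\mathcal I(\mu_j,\cdot)-I_0|\le2\varepsilon'/3$. Moreover, $|\Delta_j|$ is bounded below off $B$, and on all of $[0,\infty)$ when $e(\lambda)=1$. Lemma 1 gives $\nu_u\le K\mu_j$ and $\nu_v\le K\tilde\mu_j$ on these sets.

On $[l,r]\setminus B$, the functions $\varphi_u,\varphi_v$ are bounded below, and this set has $\mu_j$-mass at least $1-\eta-o(1)$. Hence $\nu_u(B),\nu_v(B)\le\beta<1$. The constants $K$ and $\beta$ do not depend on $j$ or $\lambda$.

Since $\mu_j>0$ on $(l,r)$, the function $\Delta_j$ has no zero anywhere on $[0,\infty)$. This proves statement 4.

*4) Choosing the prior, then the potential.* Fix $\rho<1$ so close to one that $16K(1-\rho)<1-\beta$, $\xi\le\varepsilon$ and $\kappa\le\varepsilon'/3$. For all large $j$, Proposition 1 and (18) give statement 3 and

$$
\liminf_N\mathrm{mmse}_N\ge e-5\varepsilon.
$$

When $e(\lambda)=1$, Proposition 1 with the empty set gives statement 2. Both lower bounds allow negligible side information.

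It remains to show that, for large $j$,

$$
\limsup_N\mathrm{mmse}_N\le e+4\varepsilon\qquad\text{on all of }\Lambda. \tag{19}
$$

Otherwise there are violating SNRs $\lambda_j\to\lambda$ along a subsequence. Choose $N_j\to\infty$ at which the $j$th model has MMSE above $e(\lambda_j)+4\varepsilon$. Take $N_j$ so large that, with probability at least $1-1/j$, its empirical noise spectrum is within $1/j$ of $\mu_j$ and $\|Z\|^2\le r+1$.

This diagonal sequence has limiting spectrum $\mu_\eta$. The set $U$ avoids $\operatorname{supp}\mu_\eta$, so its $\nu_u$- and $\nu_v$-masses are carried by outliers. Proposition 2 and (18) bound the limiting error by $e(\lambda)+3\varepsilon$, a contradiction. This proves statement 1.

*5) Monotonicity of $I_0$.* For $\mu_j$, differentiation gives

$$
\lambda\,\partial_\lambda\int\log|\Delta_j|\,d\mu_j=2\Big(1-\int\operatorname{Re}\frac1{\Delta_j}\,d\mu_j\Big)\ge0,
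$$

because $\int|\Delta_j|^{-2}d\mu_j\le\int\varphi_u\,d\mu_j\le1$. Continuity and monotonicity pass to the uniform limits $j\to\infty$ and $\eta\to0$. The remaining term $\frac{\alpha-1}2\log\Delta_0(0)$ is strictly increasing in $\lambda$. Theorem 3 follows. ∎

*Proof of Theorem 4.* Use the same construction with $e\equiv0$. The proof of (19) requires only that the priors are not both standard Gaussian. After rescaling $\varepsilon$, it gives the first assertion.

For centered priors with finite moments, the scalar MMSE is $1-\hat m+O(\hat m^2)$ [16]. Hence $\tau=O(\|\hat m\|^2)$. Since $\Delta_j$ has no zero, the right sides of (10) are smooth near $\tau=0$, and by Lemma 1 they equal one there. One step of state evolution therefore sends $\hat m$ to $O(\|\hat m\|^2)$. ∎

## VII. Conclusion and Future Work

For Gaussian priors and regular noise, the replica MMSE is exact precisely when there is at most one outlier. Uniqueness of the saddle point is not sufficient. For suitable Gauss–Bernoulli priors, even one-cut polynomial noise allows an almost arbitrary dependence of the MMSE on the SNR. A general theory of thresholds therefore needs further assumptions on the noise or the prior.

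Two questions remain. We do not know whether log-concavity of the noise forces the set of recoverable SNRs to be a half-line. We also do not know how many alternations are possible for one fixed non-Gaussian prior.

## Appendix A. Proofs of the Spectral Identities

*Proof of Lemma 1.* Put $A=\gamma S+(\alpha-1)/2$ and $t^2=\gamma/\lambda^2+(\alpha-1)^2/4$. Then

$$
\Delta=(\lambda^2/\gamma)(t-A)(t+A),\qquad \operatorname{Im}A=-\pi\gamma\mu,
$$

which gives the inequality. Next put $p=\lambda\sqrt\gamma S$ and $q=\lambda\sqrt\gamma\,\alpha\tilde S$, so that $\Delta=1-pq$ and $\operatorname{Im}p=\operatorname{Im}q$. The identity

$$
|1-pq|^2=(1+|p|^2)(1+|q|^2)-|p+\bar q|^2
$$

completes part 1.

Direct computation gives $\operatorname{Im}(S\bar\Delta)=(1+\mathcal J_{vv})\operatorname{Im}S$ and $\operatorname{Im}(\tilde S\bar\Delta)=(1+\mathcal J_{uu})\operatorname{Im}\tilde S$. Stieltjes inversion in (3), together with the residue at zero, proves part 2.

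For admissible $\mu$, a zero of $\Delta$ on $\Sigma$ must be an edge. At such an edge $A\ne0$, and $|S'|\to\infty$ when the edge is approached from outside $\Sigma$. Since $D'=S^2+2AS'$, also $|\Delta'|\to\infty$. So outliers cannot accumulate there, and the transforms (3) give no atom there. Zeros cannot accumulate elsewhere, since $\Delta$ is analytic off $\Sigma$ and tends to one at infinity. Part 3 follows. ∎

*Equations (10) for several cuts.* The definitions in [1, Result 2] are

$$
\mathcal J_{vv}=\lambda^2P,\quad \mathcal J_{uu}=\lambda^2\big(P+(\alpha-1)V'\big),\quad \mathcal J_{uv}=\lambda^2\gamma V'^2,\qquad
P(z)=\int\frac{zV'(z)-tV'(t)}{z-t}\,d\mu(t).
$$

On $\Sigma$, the equilibrium equation reads $V'=2\operatorname{Re}S+(\alpha-1)/\gamma$. It shows that $zV'S-D$ has no jump across $\Sigma$, so this function is entire. It differs from $P$ by $O(1/z)$, and hence equals $P$. Thus $P=\gamma|S|^2$ on $\Sigma$, which gives (7), and $1+\lambda^2P(0)=\Delta(0)$. These are the identities used in [1] to reach (10).

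## Appendix B. Proof of Lemma 2

Set $h=(-1)^{n-i}H$ on $[l_i,r_i]$. Extend $h$ to a $C^1$ function on $[0,r_n+2]$ with one simple zero in each gap and no other zero, so that

$$
h(0)w(0)=1-\alpha,\qquad \int_{r_i}^{l_{i+1}}\frac{hw}{\gamma}\,d\gamma=0\quad(i<n). \tag{20}
$$

The first condition is compatible with the signs, since $w(0)$ has sign $(-1)^n$. The others are met by balancing the positive and negative parts of $h$ in each gap.

Together with the normalization of $\mu$, conditions (20) are $n+1$ independent continuous linear constraints on $C^1[0,r_n]$. Fix polynomials dual to them. Approximate $h$ by a polynomial in $C^1[0,r_n+2]$, add $(\gamma/(r_n+1))^k$, and restore the constraints with a small combination of the dual polynomials.

For large $k$, the result $h_j$ is close to $h$ in $C^1[0,r_n]$, and so has the same pattern of zeros there. It is positive on $[r_n,r_n+2]$. It is also positive beyond that interval, where the added monomial dominates.

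Let $\mu_j$ be the density (6) with factor $|h_j|$. Let $V'$ be the polynomial part of $h_jw/z$ at infinity, which has positive leading coefficient. The function

$$
\frac12\Big(V'(z)-\frac{\alpha-1}z-\frac{h_j(z)w(z)}z\Big)
$$

is analytic off $\Sigma$ by (20), vanishes at infinity, and has jump $-2\pi\mathrm i\mu_j$ across $\Sigma$. It is therefore the Stieltjes transform of $\mu_j$.

Consequently, the function (8) has derivative zero on $\Sigma$ and $h_jw/\gamma$ elsewhere. It decreases on $(0,l_1)$ and increases on $(r_n,\infty)$. In each gap it rises and then returns to its initial value. The criterion of Section III applies. ∎

## Appendix C. The Mutual Information in Proposition 1

Writing $P_Y,P_Z$ for the laws of $Y,Z$, we have

$$
I_N=\tfrac12\mathbb E\big[\operatorname{Tr}V(YY^\top)-\operatorname{Tr}V(ZZ^\top)\big]-\tfrac1N\mathrm{KL}(P_Y\|P_Z). \tag{21}
$$

The quantity $\sup_X|\ell(X,Y)|$ is bounded by a fixed polynomial in $\|Y\|$ and $\theta_N$. This gives the uniform integrability needed for both terms.

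*The first term.* By (4) and integration by parts, it converges to

$$
-\frac1{4\pi\mathrm i}\oint V'\log\Delta\,dz=\frac1{2\pi}\int_\Sigma V'\operatorname{Im}\log\Delta\,d\gamma.
$$

Here the contour surrounds $\Sigma$, and $\log\Delta$ is the branch analytic off $\Sigma$ that vanishes at infinity.

The function $(S+\frac{\alpha-1}{2z})\log\Delta$ is $O(z^{-2})$. Its residue at zero therefore cancels its integral around $\Sigma$. On $\Sigma$, its first factor equals $V'/2-\mathrm i\pi\mu$, so

$$
0=\frac{\alpha-1}2\log\Delta(0)-\frac1{2\pi}\int_\Sigma V'\operatorname{Im}\log\Delta\,d\gamma+\int\log|\Delta|\,d\mu.
$$

The first term of (21) thus tends to $\mathcal I$.

*The relative entropy.* It is nonnegative, and by convexity it can only increase when we condition on the supports and norms. The conditional log-likelihood ratio is

$$
\log L(Y)+N\Psi(Y),\qquad \Psi(Y)=\frac1N\log\int e^{-N\ell(X,Y)/2}\,d\sigma(X).
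$$

Since $\mathbb Ee^{N\Psi(Z)}=1$, we have $\Psi(Z)\le o(1)$ whp. The function $\Psi$ is bi-rotationally invariant and Lipschitz in operator norm on bounded sets. Both $YY^\top$ and $ZZ^\top$ have limiting law $\mu$, whose support is connected, and neither has outliers. Their ordered singular values therefore differ uniformly by $o(1)$. Hence $\Psi(Y)\le o(1)$ whp.

Let $L_{\rm typ}$ be the part of $L=\int q\,d\pi$ coming from typical $X$. The posterior probability of an atypical sample is $1-L_{\rm typ}/L$, so $L_{\rm typ}\ge L/2$ whp. By (16) with $t=0$, for every $s$,

$$
\mathbb P\big(L>e^{sN},\ L_{\rm typ}\ge L/2\big)\le4e^{-sN}\mathbb E_{\mathbb Q}L_{\rm typ}^2\le4e^{N(\kappa-s+O(\delta))}.
$$

Thus $N^{-1}\log L\le\kappa+o(1)$ whp. All limit points of $N^{-1}\mathrm{KL}(P_Y\|P_Z)$ lie in $[0,\kappa]$, and (21) completes the proof. ∎
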